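# Minimax bounds for singular subspaces under arbitrary singular value constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren (J. Math. Inequal. 15 (2021), 143–150) gave minimax lower bounds for the sin Θ distance in unitarily invariant norms, in the block perturbation model of Cai and Zhang. We determine the minimax risk up to absolute constants, in every such norm, when each singular value of the two off-diagonal noise blocks has its own upper bound. We assume only that the diagonal blocks are separated ($\alpha>\beta$) and that $r\le (p_1\wedge p_2)/2$. The risk contains a logarithmic term which appears only beyond the gap condition of Cai and Zhang. Under the same two assumptions, we determine the risk over Ren's class within a factor of 2, and both constants in that estimate are optimal.

*Mathematics subject classification:* 15A18, 15A42, 15A60.

*Keywords and phrases:* Minimax risk, unitarily invariant norm, sin Θ distance, singular value decomposition.

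## 1. Introduction

We first fix notation. Matrices are either all real or all complex. Write $a\wedge b=\min(a,b)$ and $\log_+x=\log\max(1,x)$. Let $\mathbb O_{p,r}$ be the set of $p\times r$ matrices with orthonormal columns, and let $V_\perp$ complete $V\in\mathbb O_{p,r}$ to a unitary matrix. Singular values $\sigma_i(\cdot)$ are listed in decreasing order and continued by zeros.

The spectral, Frobenius and Ky Fan norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{(k)}=\sum_{i\le k}\sigma_i(\cdot)$. The symbol $\|\cdot\|$ denotes any normalized unitarily invariant norm, applied to matrices of different sizes by padding with zeros. We put $\|I_0\|=0$. The diagonal matrix of principal angles between the ranges of $V,V'\in\mathbb O_{p,r}$ is $\Theta(V,V')$. Recall that $\|\sin\Theta(V,V')\|=\|V_\perp^HV'\|$, and that this distance satisfies the triangle inequality.

We observe a $p_1\times p_2$ matrix $\hat X=X+Z$, where $\sigma_r(X)>\sigma_{r+1}(X)$. Take singular value decompositions
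$$
X=U\Sigma V^H+U_\perp\Sigma_\perp V_\perp^H,\qquad
\hat X=\hat U\hat\Sigma \hat V^H+\hat U_\perp\hat\Sigma_\perp \hat V_\perp^H,
$$
in which $\Sigma$ and $\hat\Sigma$ hold the $r$ largest singular values. Partition
$$
[U\ U_\perp]^H\hat X\,[V\ V_\perp]=\begin{bmatrix}A&B\\ C&D\end{bmatrix}. \tag{1}
$$
Then $B=U^HZV_\perp$ and $C=U_\perp^HZV$ are the noise blocks $Z_{12}$ and $Z_{21}$ of [4, 11], written in these bases. Those papers study the classes
$$
\mathscr F=\{(X,Z):\sigma_r(A)\ge\alpha,\ \|D\|_2\le\beta,\ \|B\|_2\le z_{12},\ \|C\|_2\le z_{21}\},
$$
$$
\mathscr H=\{(X,Z)\in\mathscr F:\|B\|\le\tilde z_{12},\ \|C\|\le\tilde z_{21}\}.
$$
For a class $\mathscr C$, the minimax risk and the worst error of the SVD are
$$
R(\mathscr C)=\inf_{\tilde V}\sup_{(X,Z)\in\mathscr C}\|\sin\Theta(V,\tilde V)\|,\qquad
\hat R(\mathscr C)=\sup_{(X,Z)\in\mathscr C}\|\sin\Theta(V,\hat V)\|.
$$
Here $\tilde V\in\mathbb O_{p_2,r}$ ranges over all functions of $\hat X$. The second supremum covers every choice of $\hat V$ in case of ties.

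The closest earlier results are due to Cai and Zhang and to Ren.

**THEOREM 1.** ([4]) *Let $\|\cdot\|=\|\cdot\|_2$ and $\alpha^2>\beta^2+z_{12}^2\wedge z_{21}^2$. Then*
$$
\hat R(\mathscr F)\le\frac{\alpha z_{12}+\beta z_{21}}{\alpha^2-\beta^2-z_{12}^2\wedge z_{21}^2}\wedge1 .
$$
*If also $\alpha^2>\beta^2+z_{12}^2+z_{21}^2$ and $r\le(p_1\wedge p_2)/2$, then $R(\mathscr F)$ is at least $1/(8\sqrt{10})$ times the right side.*

**THEOREM 2.** ([11, Theorems 3 and 4]) *Let $r\le(p_1\wedge p_2)/2$ and $\tilde z_{12}\ge z_{12}\|I_r\|$. If $\alpha^2>\beta^2+z_{12}^2+z_{21}^2$, then*
$$
R(\mathscr H)\ge\frac{\|I_r\|}{\sqrt{10+2\sqrt5}}\left(\frac{\alpha z_{12}}{\alpha^2-\beta^2-z_{12}^2}\wedge1\right). \tag{2}
$$
*If $\alpha^2\le\beta^2+z_{12}^2\wedge z_{21}^2$, then $R(\mathscr H)\ge\|I_r\|/(2\sqrt2)$.*

The condition on $\tilde z_{12}$ is not printed in [11], but the construction there uses it. Some such condition is needed, since $R(\mathscr H)=0$ when $\tilde z_{12}=\tilde z_{21}=0$ and $\alpha>\beta$.

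A Frobenius version of Theorem 1 is also in [4], and Liu and Ren [8] extended the upper bound to unitarily invariant norms. Related upper bounds appear in [7, 9, 10].

The bounds of Theorems 1 and 2 see $B$ and $C$ only through their norms. We ask how the risk depends on all their singular values. Given $b_1\ge\dots\ge b_r\ge0$ and $c_1\ge\dots\ge c_r\ge0$, let
$$
\mathscr S=\{(X,Z):\sigma_r(A)\ge\alpha,\ \|D\|_2\le\beta,\ \sigma_i(B)\le b_i,\ \sigma_i(C)\le c_i\ \ (1\le i\le r)\}.
$$
Constant sequences give $\mathscr F$. For $\alpha>\beta\ge0$ and $s,t\ge0$, put
$$
\delta=\sqrt{\alpha^2-\beta^2},\qquad
\rho(s,t)=\min\left\{1,\ \frac{s+\beta}{\alpha},\ \frac{\alpha s+\beta t}{\delta^2}\right\}.
$$
Our main result holds for noise blocks of any size.

**THEOREM 3.** *Let $\alpha>\beta\ge0$ and $r\le(p_1\wedge p_2)/2$. Define*
$$
\Gamma=\operatorname{diag}\{\rho(b_1,c_1),\dots,\rho(b_r,c_r)\},\qquad
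N=r\wedge\left\lceil\,\sum_{i=1}^r\log_+\frac{b_i\wedge c_i\wedge\alpha}{\delta}\right\rceil .
$$
*Then, for every unitarily invariant norm,*
$$
\frac1{39}\big(\|\Gamma\|+\|I_N\|\big)\le R(\mathscr S)\le\hat R(\mathscr S)\le14\|\Gamma\|+4\|I_N\| .
$$

**REMARK 1.** For $\beta>0$, we have $N=0$ exactly when $\alpha^2\ge\beta^2+b_1^2\wedge c_1^2$. So the logarithmic term begins at the boundary of the gap condition in Theorem 1.

For example, take the trace norm and $b=c=(z,0,\dots,0)$ with $\delta\le z\le\alpha$. The risk is of order
$$
r\wedge\big(1+\log(z/\delta)\big),
$$
whereas the linear bound $(\alpha\|B\|+\beta\|C\|)/\delta^2$ gives $z/(\alpha-\beta)$. Thus two rank one blocks can hide logarithmically many directions from every estimator. Direct sums of $2\times2$ matrices, as used in [4, 11], cannot show this, because at most two summands could be non-diagonal. If we take $c=0$ instead, the risk is at most 14 for every $z$.

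**REMARK 2.** The estimator $\hat V$ does not depend on $b$ or $c$. Hence Theorem 3 extends to any union of classes $\mathscr S$ with the same $\alpha,\beta$, on taking suprema of both bounds over $(b,c)$. This covers rank constraints, and constraints in unitarily invariant norms other than the loss norm.

We have not optimized the constants in Theorem 3. For $\mathscr H$ there is a more precise result.

**THEOREM 4.** *Let $\alpha>\beta\ge0$ and $r\le(p_1\wedge p_2)/2$. Put $\bar z_{12}=z_{12}\wedge(\tilde z_{12}/\|I_r\|)$ and $\bar z_{21}=z_{21}\wedge(\tilde z_{21}/\|I_r\|)$. Then*
$$
\tfrac12\,\rho(\bar z_{12},\bar z_{21})\|I_r\|\le R(\mathscr H)\le\hat R(\mathscr H)\le\rho(\bar z_{12},\bar z_{21})\|I_r\| .
$$
*For each norm, neither of the constants $1/2$ and $1$ can be improved uniformly in the parameters.*

For $\alpha>\beta$, this lower bound dominates both parts of Theorem 2 (see Remark 3). It also covers the parameters between the two cases of that theorem, and all values of $\tilde z_{12},\tilde z_{21}$. The upper bound in Theorem 4 follows from Wedin's argument [12], and we claim no novelty for it.

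In the proofs we scale so that $\alpha=1$ and $\delta^2=1-\beta^2$. We write
$$
\rho_i=\rho(b_i,c_i),\qquad z_i=b_i\wedge c_i\wedge1,\qquad \ell_i=\log_+(z_i/\delta).
$$
The inequality $s+\beta\ge s/\delta$ holds at $s=0$ and $s=\delta$, hence in between. Since $\rho$ is nondecreasing, it follows that
$$
\rho(s,t)\ge(s/\delta)\wedge1. \tag{3}
$$
We use Fan's dominance theorem and the inequalities $\sigma_{i+j-1}(E+F)\le\sigma_i(E)+\sigma_j(F)$ and $\sigma_{i+j-1}(EF)\le\sigma_i(E)\sigma_j(F)$ freely; see [3].

## 2. Proof of the lower bound in Theorem 3

Let $\mathscr C$ be $\mathscr S$ or $\mathscr H$. Call $V$ *admissible* for a matrix $M$ if, for some $U$, the blocks (1) of $M$ obey the constraints of $\mathscr C$. In that case $X=UV^H$ and $Z=M-X$ form a pair in $\mathscr C$ with observation $M$.

**LEMMA 1.** *Let $V$ be admissible for $M$, and let the unitary matrix $Q$ commute with $M^HM$. Then $QV$ is admissible for $M$, and $R(\mathscr C)\ge\frac12\|\sin\Theta(V,QV)\|$.*

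*Proof.* Since $(MQ)^H(MQ)=M^HM$, there is a unitary $L$ with $MQ=LM$. The blocks of $M$ in the bases $L[U\ U_\perp]$ and $Q[V\ V_\perp]$ therefore equal the original blocks. An estimator takes the same value on the two resulting pairs, and the triangle inequality finishes the proof. □

We need two building blocks. The first accounts for $\Gamma$.

**LEMMA 2.** *For $s,t\ge0$ there are $s'\in[0,s]$, $t'\in[0,t]$ and $\vartheta\in[0,\pi/4]$ such that $(\cos\vartheta,\sin\vartheta)^T$ is a right singular vector of $M=\begin{bmatrix}1&s'\\ t'&\beta\end{bmatrix}$ and*
$$
\sin\vartheta\ge\tfrac12\rho(s,t),\qquad \sin2\vartheta\ge\tfrac2{\sqrt5}\rho(s,t).
$$

*Proof.* Set $u=\rho(s,t)$, $v=1\wedge(t+\beta u)$, $s'=u-\beta v$ and $t'=v-\beta u$. Then
$$
t'=(1-\beta u)\wedge t\in[0,t],\qquad s'=\max\{u-\beta,\ \delta^2u-\beta t\}\le s .
$$
Each of the three possible values of $u$ gives $s'\ge0$.

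The off-diagonal entry of $M^TM$ is $s'+\beta t'=\delta^2u$. Its first diagonal entry exceeds the second by $\delta^2(1+v^2-u^2)$. So we may take
$$
2\vartheta=\arg(1+v^2-u^2+2\mathrm iu)\in\big[\arg(2-u^2+2\mathrm iu),\ \pi/2\big].
$$
As $|2-u^2+2\mathrm iu|^2=4+u^4\in[4,5]$, we get $\sin2\vartheta\ge2u/\sqrt5$ and $\cos2\vartheta\le1-u^2/2$. The latter gives $\sin\vartheta\ge u/2$. □

The second block accounts for the logarithm. It is suggested by Anderson's orthogonality catastrophe [1] in the resonant level model, with geometrically spaced levels as in Wilson [13]. No result of those papers is used.

**PROPOSITION 1.** *Let $m\ge1$ be an integer with $\kappa:=9^m\delta\le1/2$. There is a real matrix $M=\begin{bmatrix}A&B\\ C&D\end{bmatrix}$, with square blocks of order $m+1$, such that:*

*(i) $\sigma_{m+1}(A)\ge1$, $\|D\|_2\le\beta$, and $B,C$ have rank one and spectral norm at most $2\kappa$;*

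*(ii) for $V=[I_{m+1}\ 0]^T$ and some orthogonal $Q$ commuting with $M^TM$, the matrix $\sin\Theta(V,QV)$ has rank at most $m$ and trace at least $m/5$.*

*Proof.* For $1\le j\le m$, let $\lambda_j=3^{2j-1}$ and $\mu_j=3^{2j}$. These numbers interlace, so we can define $g_j>0$ by
$$
g_j^2=\frac{\mu_j^2-\lambda_j^2}{2}\prod_{l\ne j}\frac{\lambda_j^2-\mu_l^2}{\lambda_j^2-\lambda_l^2}.
$$
Comparing residues and the behaviour at infinity gives
$$
x-\sum_{j=1}^m\left(\frac{g_j^2}{x-\lambda_j}+\frac{g_j^2}{x+\lambda_j}\right)=x\prod_{j=1}^m\frac{x^2-\mu_j^2}{x^2-\lambda_j^2}. \tag{4}
$$
With $\Lambda=\operatorname{diag}\{\lambda_j\}$ and $g=(g_j)$, set
$$
T=\begin{bmatrix}\Lambda&g&0\\ g^T&0&g^T\\ 0&g&-\Lambda\end{bmatrix}.
$$
The left side of (4) is $\det(xI-T)/\prod_j(x^2-\lambda_j^2)$. Thus the eigenvalues of $T$ are $0,\pm\mu_1,\dots,\pm\mu_m$, and $\|g\|_2\le\|T\|_2=9^m$.

Let $e$ be the middle coordinate vector of $\mathbb R^{2m+1}$, and put
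$$
G=I+\delta^2T-\kappa^2ee^T .
$$
Then $G\ge(1-2\kappa^2)I\ge I/2$. Its trailing block $G_{22}$ of order $m+1$ satisfies
$$
G_{22}-\beta^2I=\delta^2\begin{bmatrix}1-81^m&g^T\\ g&I-\Lambda\end{bmatrix}\le0,
$$
because $I-\Lambda\le-2I$ and $1-81^m+\|g\|_2^2/2<0$.

Let $e_1$ be the first coordinate vector of $\mathbb R^{m+1}$. The Cholesky factorization $G=M_0^TM_0$ has the form
$$
M_0=\begin{bmatrix}A_0&he_1^T\\ 0&D\end{bmatrix},\qquad A_0=(I+\delta^2\Lambda)^{1/2},\qquad h=\delta^2A_0^{-1}g .
$$
Here $\|h\|_2\le\kappa$, $D^TD\le G_{22}\le\beta^2I$ and $\|D^{-1}\|_2\le\|M_0^{-1}\|_2\le\sqrt2$. Put $f=-\kappa D^{-T}e_1$ and
$$
M=\left[\begin{array}{cc|c}1&0&\kappa e_1^T\\ 0&A_0&he_1^T\\ \hline f&0&D\end{array}\right].
$$
Both off-diagonal blocks have rank one and norm at most $\sqrt2\kappa$, which proves (i).

The first column of $M$ is orthogonal to all the others, and so
$$
M^TM=(1+\|f\|_2^2)\oplus(I+\delta^2T). \tag{5}
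$$
Let $\xi=(\xi_+,\xi_0,\xi_-)$ be a real unit eigenvector of $T$ with eigenvalue $\mu$. Then $(\xi_\pm)_j=g_j\xi_0/(\mu\mp\lambda_j)$. For each $j$, either $\mu\le\lambda_j/3$ or $\mu\ge3\lambda_j$, so $|\mu+\lambda_j|\le2|\mu-\lambda_j|$. Hence $\|\xi_+\|_2\le2\|\xi_-\|_2$, and $\|\xi_+\|_2^2\le4/5$.

Let $\Pi$ project onto the first $m$ coordinates of $\mathbb R^{2m+1}$. Set $Q_0=\sum_\xi\varepsilon_\xi\xi\xi^T$, summed over an orthonormal eigenbasis of $T$ with independent uniform signs $\varepsilon_\xi$. Then
$$
\mathbb E\operatorname{tr}(\Pi Q_0\Pi Q_0)=\sum_\xi\|\xi_+\|_2^4\le\frac45\operatorname{tr}\Pi=\frac{4m}5 .
$$
Fix signs for which this trace is at most $4m/5$, and take $Q=1\oplus Q_0$. By (5), $Q$ commutes with $M^TM$. It fixes the first column of $V$, so at most $m$ angles are nonzero. Finally,
$$
\operatorname{tr}\sin\Theta(V,QV)\ge\|\sin\Theta(V,QV)\|_F^2=m-\operatorname{tr}(\Pi Q_0\Pi Q_0)\ge m/5. \qquad\square
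$$

We now prove the lower bound. Direct sums of partitioned matrices are formed block by block. We add copies of $\operatorname{diag}\{1,0\}$ until the leading block has order $r$, and then pad with zeros to size $p_1\times p_2$. The matrix $Q$ acts as the identity on the added coordinates.

First take the direct sum of the $r$ matrices given by Lemma 2 for $(s,t)=(b_i,c_i)$. In each summand, let $Q$ be the reflection across the line through $(\cos\vartheta_i,\sin\vartheta_i)^T$. The principal angles between $V$ and $QV$ are $2\vartheta_i$, so Lemma 1 gives
$$
R(\mathscr S)\ge\|\Gamma\|/\sqrt5. \tag{6}
$$

Next choose integers $0\le m_i\le\lfloor\ell_i/3\rfloor$ whose sum is
$$
m=\lfloor r/2\rfloor\wedge\sum_i\lfloor\ell_i/3\rfloor .
$$
If $m_i\ge1$, then $2\cdot9^{m_i}\delta\le\exp(3m_i)\,\delta\le z_i\le1$. So Proposition 1 applies with $m_i$, and its off-diagonal blocks have norm at most $b_i\wedge c_i$. The leading blocks of these matrices have total order at most $2m\le r$. Their direct sum therefore obeys the constraints of $\mathscr S$.

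For this sum, $\sin\Theta(V,QV)$ has rank at most $m$ and trace at least $m/5$. Its $k$th Ky Fan norm is thus at least $(k\wedge m)/5$, and Lemma 1 gives
$$
R(\mathscr S)\ge\|I_m\|/10. \tag{7}
$$

Let $n$ be the number of indices with $\ell_i>0$. By (3), $\rho_i=1$ for these indices, so $\|I_n\|\le\|\Gamma\|$. If $n=0$, then $N=0$. Otherwise
$$
\Big\lceil\sum_i\ell_i\Big\rceil\le3\sum_i\lfloor\ell_i/3\rfloor+3n,\qquad r\le3\lfloor r/2\rfloor+3n .
$$
In both cases $N\le3m+3n$. By (6) and (7),
$$
\|\Gamma\|+\|I_N\|\le4\|\Gamma\|+3\|I_m\|\le(4\sqrt5+30)R(\mathscr S)\le39R(\mathscr S). \qquad\square
$$

## 3. Proof of the upper bound in Theorem 3

Two lemmas are needed. The first is a version of the Davis–Kahan tan 2Θ theorem [5] for sums of the angles themselves. Its proof compares arguments of determinants, in the spirit of Horn and Steinberg [6].

**LEMMA 3.** *Let $G$ be Hermitian and $V\in\mathbb O_{p,r}$, with $V^HGV\ge(a+\gamma)I$ and $V_\perp^HGV_\perp\le aI$ for some real $a$ and $\gamma>0$. Then $G$ has $r$ eigenvalues at least $a+\gamma$, and the others are at most $a$. The principal angles $\theta_1\ge\dots\ge\theta_r$ between $V$ and the leading $r$-dimensional eigenspace $\mathcal W$ satisfy*
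$$
\sum_{j\le k}\theta_j\le\frac12\sum_{j\le k}\arctan\frac{2\sigma_j(V^HGV_\perp)}{\gamma},\qquad1\le k\le r .
$$

*Proof.* The first claim follows from the min–max principle. Shift $G$ so that $a=-\gamma/2$. It suffices to treat $k$ with $\theta_k>0$.

Let $\Theta=\operatorname{diag}\{\theta_1,\dots,\theta_k\}$. The CS decomposition gives $Y_1,Y_2\in\mathbb O_{p,k}$, with columns in the ranges of $V$ and $V_\perp$ respectively, such that
$$
W_1=Y_1\cos\Theta+Y_2\sin\Theta,\qquad W_2=-Y_1\sin\Theta+Y_2\cos\Theta
$$
have columns in $\mathcal W$ and $\mathcal W^\perp$ respectively. Put
$$
J=Y_1^HGY_1-Y_2^HGY_2\ge\gamma I,\qquad K=W_1^HGW_1-W_2^HGW_2>0,
$$
and $E=Y_1^HGY_2+Y_2^HGY_1$. We have $Y_1\pm\mathrm iY_2=(W_1\pm\mathrm iW_2)e^{\pm\mathrm i\Theta}$ and $W_1^HGW_2=0$. Hence
$$
J+\mathrm iE=(Y_1-\mathrm iY_2)^HG(Y_1+\mathrm iY_2)=e^{\mathrm i\Theta}Ke^{\mathrm i\Theta}. \tag{8}
$$
The diagonal entries give $K_{jj}\cos2\theta_j=J_{jj}>0$, so $\theta_j<\pi/4$.

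For a matrix $F$ with spectrum in the open right half-plane, let $\varphi(F)$ be the sum of the principal arguments of its eigenvalues. Suppose $F+F^H>0$ and $P>0$. Then $P^tF$ is similar to $P^{t/2}FP^{t/2}$, whose Hermitian part is positive definite. So $\varphi(P^tF)$ is defined and continuous in $t$. It is congruent to $\arg\det F$ modulo $2\pi$, hence constant. Thus $\varphi(PF)=\varphi(F)$.

The right side of (8) is similar to $Ke^{2\mathrm i\Theta}$. Applying the last identity twice, we obtain
$$
2\sum_{j\le k}\theta_j=\varphi(Ke^{2\mathrm i\Theta})=\varphi(J+\mathrm iE)=\varphi(I+\mathrm iJ^{-1}E)=\sum_{j\le k}\arctan\nu_j,
$$
where $\nu_1\ge\dots\ge\nu_k$ are the eigenvalues of $J^{-1/2}EJ^{-1/2}$. By the Fan–Hoffman inequality [3, Proposition III.5.1], the $j$th largest eigenvalue of $E$ is at most $2\sigma_j(Y_1^HGY_2)\le2\sigma_j(V^HGV_\perp)$. Since $J\ge\gamma I$, the min–max principle gives $\nu_j\le2\sigma_j(V^HGV_\perp)/\gamma$. □

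The second lemma says that a bounded solution of a Sylvester equation depends only logarithmically on the large singular values of the right side. For right sides of low rank, related estimates follow from the bounds of Beckermann and Townsend [2]. Put
$$
\psi(x)=(x\wedge1)+\log_+x,
$$
and note that $\psi(x)\le x$.

**LEMMA 4.** *Let $P,Q$ be Hermitian with $\lambda_{\min}(Q)-\lambda_{\max}(P)\ge\gamma>0$. If $\|S\|_2\le1$ and $E=SQ-PS$, then $\|S\|_{(k)}\le\sum_{j\le k}\psi(\sigma_j(E)/\gamma)$ for every $k$.*

*Proof.* After shifting and scaling, we may assume $Q\ge I$, $P\le-I$ and $\gamma=2$. For real $t$, let
$$
F(t)=S(Q-\mathrm itI)^{-1}-(P-\mathrm itI)^{-1}S=-(P-\mathrm itI)^{-1}E(Q-\mathrm itI)^{-1}.
$$
The second expression shows that $F$ is integrable. The first gives $\int_{\mathbb R}F(t)\,dt=2\pi S$, because the principal value of $\int_{\mathbb R}(x-\mathrm it)^{-1}dt$ is $\pi\operatorname{sgn}x$. Bounding $\sigma_j(F(t))$ by both expressions, we get
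$$
\|S\|_{(k)}\le\sum_{j\le k}\psi_0\!\left(\frac{\sigma_j(E)}2\right),\qquad
\psi_0(x)=\frac2\pi\int_0^\infty\min\left\{\frac{x}{1+t^2},\frac1{\sqrt{1+t^2}}\right\}dt .
$$
For $x\le1$ we have $\psi_0(x)=x$. For $x>1$ we have $\psi_0'(x)=\frac2\pi\arcsin(1/x)\le1/x$. So $\psi_0\le\psi$. □

We now prove the upper bound. Fix $(X,Z)\in\mathscr S$ and $k\le r$. We pass from $V$ to $\hat V$ through two intermediate subspaces $V_1$ and $V_2$.

Put $\tau_i=b_i+\beta(c_i\wedge1)$. Then
$$
\tau_i\wedge1\le\rho_i,\qquad(\tau_i/\delta^2)\wedge1\le2\rho_i. \tag{9}
$$
Both are immediate, except for the second when $\rho_i=b_i+\beta<1/2$. In that case $\delta^2>3/4$ and $\tau_i\le\rho_i$, which suffices. We also use that every nonincreasing nonnegative sequence $(a_j)$ satisfies
$$
\sum_{j\le k}a_j\le q\sum_{i\le k}a_{q(i-1)+1},\qquad q=2,3. \tag{10}
$$

*Step 1: one step of subspace iteration.* Let $G=\hat X^H\hat X$. Choose orthonormal bases $U_1$ of the range of $\hat XV$ and $V_1$ of the range of $GV$. Both ranges have dimension $r$, since
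$$
G_{11}:=V^HGV=A^HA+C^HC\ge I .
$$
The tangents of the angles between $V$ and $V_1$ are the singular values of
$$
G_{11}^{-1}V^HGV_\perp=G_{11}^{-1}A^HB+G_{11}^{-1}C^HD .
$$
Here $\|G_{11}^{-1}A^H\|_2\le1$ and $\sigma_i(G_{11}^{-1}C^H)\le c_i\wedge1$. Together with (9) and (10), this gives
$$
\sigma_{2i-1}(V_\perp^HV_1)\le\tau_i\wedge1,\qquad\|\sin\Theta(V,V_1)\|_{(k)}\le2\|\Gamma\|_{(k)}. \tag{11}
$$

Since $V_1$ spans the range of $\hat X^HU_1$,
$$
[U_1\ U_{1\perp}]^H\hat X\,[V_1\ V_{1\perp}]=\begin{bmatrix}A_1&0\\ C_1&D_1\end{bmatrix}, \tag{12}
$$
with $\sigma_r(A_1)=\sigma_r(U_1^H\hat X)\ge\sigma_r(\hat XV)\ge1$.

The purpose of this change of bases is that $D_1$ is controlled by each of $b$ and $c$ separately. Let $F=U_{1\perp}^H\hat XV_\perp$. As $U_{1\perp}^H\hat XV=0$, we have $C_1=FV_\perp^HV_1$ and $D_1=FV_\perp^HV_{1\perp}$. Also $F^HF\le B^HB+\beta^2I$, so
$$
\sigma_i(D_1)^2\le\sigma_i(F)^2\le\beta^2+b_i^2. \tag{13}
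$$

For the bound in terms of $c$, put $Y=\hat XV_{1\perp}=U_{1\perp}D_1$ and $W=U_\perp^HY$. From $(\hat XV)^HY=0$ we get $U^HY=-A^{-H}C^HW$. Therefore
$$
D_1^HD_1=Y^HY\le W^H(I+CC^H)W .
$$
Moreover $WW^H\le U_\perp^H\hat X\hat X^HU_\perp\le CC^H+\beta^2I$. So $\sigma_i(D_1)^2$ is at most the $i$th eigenvalue of
$$
(I+CC^H)^{1/2}(CC^H+\beta^2I)(I+CC^H)^{1/2},
$$
which is at most $(1+c_i^2)(\beta^2+c_i^2)$. Combining this with (13) yields
$$
\sigma_i(D_1)^2\le\beta^2+3z_i^2\qquad\text{whenever }z_i<1. \tag{14}
$$

*Step 2: restoring the gap.* Form $D_2$ from an SVD of $D_1$ by replacing each singular value $\sigma$ with $\sigma\wedge\beta$. Let $X'$ be obtained from $\hat X$ by replacing $D_1$ with $D_2$ in (12), and put $G'=X'^HX'$. Then
$$
V_1^HG'V_1\ge I,\qquad V_{1\perp}^HG'V_{1\perp}\le\beta^2I,\qquad V_1^HG'V_{1\perp}=C_1^HD_2 .
$$
Lemma 3 applies with $\gamma=\delta^2$. Let $V_2$ be an orthonormal basis of the leading $r$-dimensional eigenspace of $G'$.

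If $b_i\le\delta$, then (11) and (13) give
$$
\sigma_{3i-2}(C_1^HD_2)\le\sigma_i(F)\,\sigma_{2i-1}(V_\perp^HV_1)\le\tau_i .
$$
If $b_i>\delta$, then $\rho_i=1$ by (3). Using (9), we have in both cases
$$
\big(\sigma_{3i-2}(C_1^HD_2)/\delta^2\big)\wedge1\le2\rho_i .
$$
Since $\frac12\arctan 2x\le x\wedge1$, Lemma 3 and (10) yield
$$
\|\sin\Theta(V_1,V_2)\|_{(k)}\le6\|\Gamma\|_{(k)}. \tag{15}
$$

*Step 3: returning to $\hat X$.* Let $\Delta=\hat X-X'$, so that $\sigma_i(\Delta)=\max\{\sigma_i(D_1)-\beta,0\}$. Set
$$
S=\hat V^HV_{2\perp},\qquad P=(I+\hat\Sigma^2)^{-1},\qquad Q=(I+V_{2\perp}^HG'V_{2\perp})^{-1}.
$$
We have $\sigma_r(\hat X)\ge\sigma_r(A)\ge1$, and $\|X'V_{2\perp}\|_2\le\beta$ by Lemma 3. So $P\le I/2$ and $Q\ge I/(1+\beta^2)$, and Lemma 4 applies with $\gamma=\delta^2/4$.

The matrix $E=SQ-PS$ equals $\hat V^H[(I+G')^{-1}-(I+G)^{-1}]V_{2\perp}$. Both inverses lie between $0$ and $I$, so $\|E\|_2\le1$. From $G-G'=\hat X^H\Delta+\Delta^HX'$ we also get
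$$
E=P\hat\Sigma\hat U^H\Delta V_{2\perp}Q+P\hat V^H\Delta^HX'V_{2\perp}Q .
$$
Both $\|P\hat\Sigma\|_2$ and $\|P\|_2$ are at most $1/2$, and $\|Q\|_2\le1$. Hence $\sigma_{2i-1}(E)\le\frac{1+\beta}2\sigma_i(\Delta)$, and
$$
x_i:=\frac{\sigma_{2i-1}(E)}{\gamma}\le\frac{2\sigma_i(\Delta)}{1-\beta}\wedge\frac4{\delta^2}. \tag{16}
$$

Suppose first that $b_i\le\delta$. The convex function $s\mapsto\sqrt{\beta^2+s^2}-\beta$ vanishes at $0$ and equals $1-\beta$ at $\delta$. So (13), (16) and (3) give $\psi(x_i)\le x_i\le2b_i/\delta\le2\rho_i$.

Now suppose that $b_i>\delta$, so that $\rho_i=1$. We claim that $x_i\le6\max\{1,z_i^2/\delta^2\}$. This is immediate from (16) if $z_i=1$ or $\sigma_i(D_1)\le1$. Otherwise, by (14),
$$
x_i\le2\,\frac{\sigma_i(D_1)^2-\beta^2}{\delta^2}\cdot\frac{1+\beta}{\sigma_i(D_1)+\beta}\le\frac{6z_i^2}{\delta^2}.
$$
The claim gives $\psi(x_i)\le1+\log6+2\ell_i$.

In all cases $\psi(x_i)\le3\rho_i+2\ell_i$. By Lemma 4 and (10),
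$$
\|\sin\Theta(V_2,\hat V)\|_{(k)}\le6\|\Gamma\|_{(k)}+4\sum_{i=1}^r\ell_i. \tag{17}
$$

Add (11), (15) and (17), and use the trivial bound $\|\sin\Theta(V,\hat V)\|_{(k)}\le k$. This gives
$$
\|\sin\Theta(V,\hat V)\|_{(k)}\le14\|\Gamma\|_{(k)}+4(k\wedge N),\qquad1\le k\le r .
$$
The right side is the $k$th Ky Fan norm of $14\Gamma+4(I_N\oplus0)$. Fan's dominance theorem completes the proof of Theorem 3. □

## 4. Proof of Theorem 4

A two-point argument loses a factor in the triangle inequality. The following lemma avoids this loss by using a whole orbit of admissible subspaces.

**LEMMA 5.** *Let $p\ge2r$ and $0\le\vartheta\le\pi/4$. For unitary $Q$ of order $r$, let $V_Q=[\cos\vartheta\,I_r\ \ \sin\vartheta\,Q^H\ \ 0]^H\in\mathbb O_{p,r}$. For every $\tilde V\in\mathbb O_{p,r}$ there is a $Q$ such that all principal angles between $V_Q$ and $\tilde V$ are at least $\vartheta$.*

*Proof.* We claim that for any $r\times r$ matrices $F_1,F_2$ there is a unitary $Q$ such that $L=\cos\vartheta\,F_1+\sin\vartheta\,Q^HF_2$ satisfies
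$$
L^HL\le\cos^2\vartheta\,(F_1^HF_1+F_2^HF_2).
$$
If $F_1$ is invertible, take a polar decomposition $-F_2F_1^{-1}=QK$ with $K\ge0$. Then $L=(\cos\vartheta\,I-\sin\vartheta\,K)F_1$, and the claim follows from
$$
(\cos\vartheta\,I-\sin\vartheta\,K)^2\le\cos^2\vartheta\,(I+K^2).
$$
The singular case follows by approximation and compactness of the unitary group. Applying the claim to the first two blocks of $\tilde V$ gives $\|V_Q^H\tilde V\|_2\le\cos\vartheta$. □

Write $\rho=\rho(\bar z_{12},\bar z_{21})$. For the lower bound, let $M$ be the direct sum of $r$ copies of the matrix in Lemma 2 for $(s,t)=(\bar z_{12},\bar z_{21})$, padded with zeros. Its off-diagonal blocks are $s'I_r$ and $t'I_r$, so it obeys the constraints of $\mathscr H$.

In a suitable eigenbasis, $M^HM=\eta_1I_r\oplus\eta_2I_r\oplus0$ and $V=V_{I_r}$. The matrix $I_r\oplus Q\oplus I$ commutes with $M^HM$, so every $V_Q$ is admissible by Lemma 1. Lemma 5 now gives
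$$
R(\mathscr H)\ge\sin\vartheta\,\|I_r\|\ge\tfrac12\rho\|I_r\|. \tag{18}
$$

For the upper bound we follow Wedin [12]; see also [7, Lemma 2.3]. Let $S=\hat V^HV_\perp$ and $S'=\hat U^HU_\perp$. Then
$$
\hat\Sigma S=\hat U^HUB+S'D,\qquad\hat\Sigma S'=\hat V^HVC^H+SD^H .
$$
We have $\hat\Sigma\ge I$. Since $B$ and $C$ have rank at most $r$, also $\|B\|\le\bar z_{12}\|I_r\|$ and $\|C\|\le\bar z_{21}\|I_r\|$. So the numbers $x=\|S\|/\|I_r\|$ and $y=\|S'\|/\|I_r\|$ lie in $[0,1]$ and satisfy
$$
x\le\bar z_{12}+\beta y,\qquad y\le\bar z_{21}+\beta x .
$$
It follows that $x\le\rho$.

To see that the constant $1$ is optimal, take $\beta=\bar z_{21}=0$ and $\bar z_{12}=s\in(0,1)$. Then $\rho=s$, and $\sin\vartheta=s/\sqrt{1+s^2}$ in (18). Let $s\to0$.

To see that the constant $1/2$ is optimal, take $\bar z_{12}=0$, $\bar z_{21}=1$ and $\beta>0$, so that $\rho=\beta$. Every pair in $\mathscr H$ has $B=0$, hence $\|\hat\Sigma_\perp\|_2\le\beta$. With $G_{11}=A^HA+C^HC$ and $S_0=V^H\hat V_\perp$,
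$$
G_{11}S_0+C^HDV_\perp^H\hat V_\perp=S_0\hat\Sigma_\perp^H\hat\Sigma_\perp .
$$
Since $C^HC\le G_{11}-I$,
$$
G_{11}^{-1}C^HCG_{11}^{-1}\le G_{11}^{-1}-G_{11}^{-2}\le I/4 .
$$
Thus $\|S_0\|_2\le\beta/2+\beta^2\|S_0\|_2$, and $R(\mathscr H)\le\rho\|I_r\|/(2\delta^2)$. Letting $\beta\to0$ completes the proof. □

**REMARK 3.** We compare with Theorem 2, whose hypotheses give $\bar z_{12}=z_{12}$. In its second case $\rho=1$ by (3), so for $\alpha>\beta$ the constant $1/(2\sqrt2)$ becomes $1/2$.

In its first case, suppose $\rho<1$. Then $z_{12}\le\delta\rho$ by (3), and either of the two remaining values of $\rho$ gives
$$
\frac{z_{12}}{\delta^2-z_{12}^2}\le\frac{\rho}{1-\rho^2}.
$$
Since $\frac{\rho}{1-\rho^2}\wedge1\le\frac{1+\sqrt5}2\rho$, the right side of (2) is at most $0.43\,\rho\|I_r\|$. The same is clear when $\rho=1$.
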